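# Density Estimation and White Noise in the Tails: A Sharp Threshold for Asymptotic Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider families of densities on $R^d$ whose logarithms decrease regularly at the rate $|x|^\alpha$, and whose log ratios have derivatives of order $\beta$ bounded by a multiple of $(1+|x|)^{\tau-\beta}$. Suppose such a family contains a neighbourhood of one of its members. We prove that density estimation is asymptotically equivalent to Gaussian white noise if and only if
$$\beta>\frac d2\qquad\text{and}\qquad \gamma:=\beta-\frac{\tau}{\alpha}-\frac{d-1}{2}>0 .$$
When both conditions hold, the Le Cam distance is $(\log n)^{-\gamma}$ up to a power of $\log\log n$. When either fails, no sequence of Gaussian shift experiments is equivalent to density estimation.

In the case $\tau=\alpha$, where the derivatives of the log density behave like those of $|x|^\alpha$, the threshold is $\beta>(d+1)/2$ for every $\alpha>0$. Unknown tails of this kind therefore cost exactly half a derivative.

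*Some key words and phrases:* Asymptotic equivalence; Density estimation; Le Cam distance; Local polynomials; Tails.

*AMS subject classifications:* Primary 62B15; Secondary 62G07, 62G20.

## 1 Introduction

Local likelihood (Loader, 1996; Hjort and Jones, 1996) carries regression smoothing over to density estimation by fitting local polynomials to $\log f$. Much of the case for the method concerns the tails. Loader computed the efficiency of the kernel estimate relative to the local log-linear fit. It tends to zero along tails of the form $\exp(-x^\alpha)$, and to a positive limit along polynomial tails. These calculations let $n\to\infty$ before $x\to\infty$, so they use a Gaussian approximation at points where data are plentiful. Every finite sample, however, has an edge at which the counts are far from Gaussian.

The exact form of the analogy with regression is a theorem of Nussbaum (1996). For densities on $[0,1]$ that are bounded away from zero and have smoothness above $1/2$, sampling is asymptotically equivalent to observing $2\sqrt{nf}$ in white noise. Every decision problem with bounded loss then has the same asymptotic risks in both models. The hypotheses exclude all densities with tails.

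This paper determines when the equivalence survives regular tails of order $\exp(-|x|^\alpha)$. The families are defined in section 2. Section 3 proves a comparison inequality for Poisson and Gaussian experiments. The threshold and the rate are established in section 4, and section 5 applies them to particular tails.

The exponent $\gamma$ has a simple explanation. The edge of the sample lies at a distance of order $R=(\log n)^{1/\alpha}$. There the density changes by a constant factor over a distance $R/\log n$, and about $(\log n)^{d-1}$ cubes of this size have expected count near one. A local polynomial fitted slightly further in predicts $\log f$ on these cubes with an error of about $(\log n)^{\tau/\alpha-\beta}$. The squares of these errors add up to $(\log n)^{-2\gamma}$. We show that this sum controls the distance to white noise from above, and the distance to every Gaussian shift experiment from below.

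The closest earlier work is that of Ray and Schmidt-Hieber (2018, 2019), on the unit interval with smoothness imposed on $f$ itself. They find the order of the Le Cam distance for $1/2<\beta\le1$ and densities that are not too small. They also show that equivalence fails around densities which drop to the level $n^{-\beta/(\beta+1)}$. Mariucci (2015) allows small densities in one dimension, provided they are a known function times a smooth factor bounded away from zero. In our families the tails may be unknown and nonparametric, and the ratio of two members may be unbounded. Brown and Zhang (1998) proved nonequivalence at smoothness $1/2$, and Reiß (2008) proved equivalence for multivariate regression with smoothness above $d/2$.

The Haar couplings of Brown, Carter, Low and Zhang (2004) and Ray and Schmidt-Hieber (2018) exploit at most one derivative, which is too little here. We use a Lindeberg interpolation instead. The idea of integrating by parts against its Gaussian component comes from Wasserstein central limit theorems; see Bonis (2020), and also Zhai (2018). The sample splitting is Nussbaum's, and the Poissonization follows Le Cam (1974) and Nussbaum (1996).

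## 2 The Families and the Experiments

Fix $\alpha>0$, $\beta>0$ and $\tau\in R$. Let $p$ be the largest integer strictly below $\beta$, and write $\langle x\rangle=1+|x|$. Smoothness is measured by the weighted Hölder seminorm
$$[\phi]=\max_{|k|=p}\ \sup_{0<|x-y|\le\langle x\rangle/2}\ \langle x\rangle^{\beta-\tau}\,\frac{|D^k\phi(x)-D^k\phi(y)|}{|x-y|^{\beta-p}} .$$
Thus $[\phi]<\infty$ allows the derivatives of order $\beta$ to be as large as those of $|x|^\tau$. The choice $\tau=\beta$ gives an unweighted Hölder condition.

**Definition 1** *A family $\mathcal F$ of positive continuous densities on $R^d$ is* regular *if there is a constant $L$ such that, for all $f=e^g$ and $\tilde f$ in $\mathcal F$,*
$$[\log(f/\tilde f)]\le L,\tag{1}$$
$$|g(x)-g(y)|\le L\big(1+|x-y|\langle x\rangle^{\alpha-1}\big)\qquad(|x-y|\le\langle x\rangle/2),\tag{2}$$
$$g(sx)-g(x)\ge L^{-1}(1-s)|x|^\alpha-L\qquad(0\le s\le1).\tag{3}$$
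*A family is* rich *at $f_0$ if, for some $\delta_0>0$, it contains every density $f_0e^\phi$ with $\phi\in C_c^\infty$, $\sup|\phi|\le\delta_0$ and $[\phi]\le\delta_0$. It is* rich *if it is rich at one of its members.*

**Example:** Let $f_0\propto\exp(-|x|^\alpha)$. The densities $f_0e^\phi$ with $\sup|\phi|+[\phi]\le1$ form a regular and rich family, for every $(\alpha,\beta,\tau)$. Families with unknown tails appear in section 5.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d,\alpha,\beta,\tau$ and the constants in the hypotheses. We write $\asymp$ for equality up to such factors.

Apply (2) along a ray, in steps of geometrically increasing length, and apply (3) with $s=0$. Since $f$ integrates to one, it follows that $|g(0)|\le C$ and
$$-C\langle x\rangle^\alpha\le g(x)\le C-|x|^\alpha/L .\tag{4}$$

We compare three experiments indexed by $f\in\mathcal F$. In $\mathcal D_n$ one observes $n$ independent draws from $f$. In $\mathcal P_n$ one observes a Poisson process with intensity $nf$. In $\mathcal G_n$ one observes
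$$2\sqrt{nf(x)}\,dx+dW(x),\qquad x\in R^d,$$
where $W$ is standard white noise. More generally, a *Gaussian shift experiment* consists of observing $m_f$ in white noise on a separable Hilbert space, for an arbitrary map $f\mapsto m_f$.

The deficiency of one experiment relative to another is the least worst-case total variation error with which a Markov kernel transforms the first into the second. The Le Cam distance $\Delta$ is the larger of the two deficiencies. Two sequences of experiments are asymptotically equivalent if $\Delta\to0$.

A finite decision problem consists of a prior on finitely many parameters, finitely many actions, and gains in $[0,1]$. Let $\mathrm{val}(\mathcal E)$ be the largest expected gain attainable in the experiment $\mathcal E$. For dominated experiments on Polish spaces, the randomization criterion (Le Cam, 1986, chapter 2; Torgersen, 1991, chapter 6) states that
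$$\Delta(\mathcal E,\mathcal E')=\sup|\mathrm{val}(\mathcal E)-\mathrm{val}(\mathcal E')|,\tag{5}$$
where the supremum is over all finite decision problems.

## 3 Interpolation

This section compares Poisson and Gaussian experiments near a known intensity. The cubes involved may have arbitrarily small expected counts. The *subcubes of generation $j$* of a cube are the $2^{jd}$ cubes obtained by bisecting its sides $j$ times.

**Lemma 1** *Let $\beta>d/2$, and let $D$ be a finite union of cubes $Q$ with disjoint interiors. Let $\lambda>0$ satisfy $\sup_Q\lambda\le C_0\inf_Q\lambda$ for each $Q$. Put $N_Q=\int_Q\lambda$, and let $0<a_Q\le\min(1,N_Q^{-1/2})$.*

*Let $\{\phi_\theta:\theta\in\Theta\}$ be a finite set of functions with $|\phi_\theta|\le a_Q$ on $Q$. Suppose that, on every subcube of $Q$ of generation $j\ge0$, each $\phi_\theta$ is uniformly within $a_Q2^{-j\beta}$ of a polynomial of degree at most $p$.*

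*Then the Le Cam distance between the Poisson process on $D$ with intensity $\lambda e^{\phi_\theta}$ and white noise on $D$ with drift $2(\lambda e^{\phi_\theta})^{1/2}$ is at most $C\sigma$, where*
$$\sigma^2=\sum_Qa_Q^2\min(1,N_Q)\log^3(e+N_Q)$$
*and $C$ depends only on $d$, $\beta$ and $C_0$.*

**Proof:** We may assume $\sigma\le1$. The squared $L^2$ distance between the drifts $2\sqrt\lambda\,e^{\phi_\theta/2}$ and $(2+\phi_\theta)\sqrt\lambda$ is at most $C\sum a_Q^4N_Q\le C\sigma^2$. Since $2\sqrt\lambda$ is known, we may take the drift to be $\phi_\theta\sqrt\lambda$. Write $\phi(x)=(\phi_\theta(x))_\theta\in R^\Theta$.

*Step 1: smoothing the value.* Fix a decision problem with prior $\pi$, and let $\Gamma\subset[0,1]^\Theta$ be the convex hull of its gain vectors. Let $Y$ be the vector of log likelihood ratios relative to $\phi=0$, and let $E$ denote expectation under $\phi=0$. The value of either experiment is $Eu_0(Y)$, where
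$$u_0(y)=\max_{q\in\Gamma}\sum_\theta\pi_\theta e^{y_\theta}q_\theta .$$
Define $u_1$ in the same way with $q_\theta$ replaced by $\psi(q_\theta)=q_\theta-\sigma q_\theta^2/2$. Put $\|z\|_y^2=\sum\pi_\theta e^{y_\theta}z_\theta^2$.

Suppose $q^*$ attains $u_1(y)$. By concavity, the objective at any $q\in\Gamma$ is smaller by at least $\sigma\|q-q^*\|_y^2/2$. Since $\psi$ is 1-Lipschitz on $[0,1]$,
$$\begin{aligned}0&\le u_1(y+z)-u_1(y)-\sum_\theta\pi_\theta e^{y_\theta}\psi(q^*_\theta)(e^{z_\theta}-1)\\&\le\max_q\Big\{\|e^z-1\|_y\|q-q^*\|_y-\frac\sigma2\|q-q^*\|_y^2\Big\}\le\frac{\|e^z-1\|_y^2}{2\sigma}.\end{aligned}$$
Hence $0\le\partial_\theta u_1\le\pi_\theta e^{y_\theta}$. Also $|u_1(y+z)+u_1(y-z)-2u_1(y)|\le C\|z\|_y^2/\sigma$ when $\max|z_\theta|\le1$.

Convolve $u_1$ with a smooth probability density supported in $[-\sigma,\sigma]^\Theta$. The resulting function $u$ satisfies
$$|u-u_0|\le C\sigma\sum_\theta\pi_\theta e^{y_\theta},\qquad|\partial_\theta u|\le C\pi_\theta e^{y_\theta},\qquad|z^T\nabla^2u(y)z|\le\frac C\sigma\|z\|_y^2 .\tag{6}$$
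All its derivatives grow at most exponentially. Because $Ee^{Y_\theta}=1$, replacing $u_0$ by $u$ changes either value by at most $C\sigma$.

*Step 2: the interpolation.* Let $\Pi_t$ be a Poisson process with intensity $(1-t)\lambda$. Let $W$ now denote an independent centred Gaussian process with $EW(k)W(k')=\int kk'\lambda$. Set
$$Y=Y(t)=\int\phi\,d\Pi_t-(1-t)\int(e^\phi-1)\lambda+\sqrt t\,W(\phi)-\frac t2\int\phi^2\lambda ,$$
with functions of $\phi$ taken coordinatewise. Then $Ee^{Y_\theta}=1$ for every $t$, and $t=0$ and $t=1$ give the two experiments. Let $E_\theta$ denote expectation after tilting by $e^{Y_\theta}$.

Put $v(t)=Eu(Y(t))$. The generators of the compound Poisson and Gaussian parts give
$$v'(t)=m\cdot E\nabla u(Y)-\int T(\phi(x))\lambda(x)\,dx,\tag{7}$$
where $m=\int(e^\phi-1-\phi-\phi^2/2)\lambda$ and
$$T(z)=E\big[u(Y+z)-u(Y)-z\cdot\nabla u(Y)-\tfrac12z^T\nabla^2u(Y)z\big].$$

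Fix $0<t<1$. For $k\in L^2(\lambda)$, with norm $\|k\|$, define
$$z(k)=\int\phi k\lambda,\qquad Z(k)=\exp\Big(\frac{W(k)}{\sqrt t}-\frac{\|k\|^2}{2t}\Big)-1-\frac{W(k)}{\sqrt t}.$$
The Cameron–Martin formula and Gaussian integration by parts yield
$$\nabla T(z(k))=E[\nabla u(Y)Z(k)].\tag{8}$$

*Step 3: a path of local polynomial fits.* We integrate (8) along a path from $0$ to $\phi(x)$. For $x\in Q$ and $j\ge0$, let $S$ be the subcube of generation $j$ containing $x$. Let $H_S(x,y)$ be the kernel of the orthogonal projection of $L^2(S,dy)$ onto polynomials of degree at most $p$. By scaling, $|H_S|\le C/|S|$.

Put $k_j=H_S(x,\cdot)/\lambda$, $k_{-1}=0$ and $z_j=z(k_j)$. Thus $z_j$ is the local polynomial fit to $\phi$, evaluated at $x$. For $j\ge-1$,
$$\|k_j\|^2\le C2^{jd}/N_Q,\qquad\max_\theta|\phi_\theta(x)-z_{j,\theta}|\le Ca_Q2^{-j\beta}.\tag{9}$$

Let $J=J(Q,t)$ be the largest $j\ge0$ with $2^{jd}\le tN_Q$, and put $J=-1$ if there is none. Integrate (8) along the segments joining $0,z_0,\ldots,z_J$. On the last segment, from $z_J$ to $\phi(x)$, use Taylor's formula and (6). This gives
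$$T(\phi(x))=\sum_{j=0}^JE[\nabla u(Y)\cdot U_j(x)]+O(\sigma^{-1}a_Q^22^{-2J\beta}),$$
where
$$U_j(x)=(z_j-z_{j-1})\int_0^1Z\big((1-s)k_{j-1}+sk_j\big)\,ds+1_{\{j=J\}}(\phi(x)-z_J)Z(k_J).$$
Define
$$V=\sum_Q\sum_{j=0}^{J}\int_QU_j\lambda,\qquad\rho(t)=\sum_Qa_Q^2N_Q\min\{1,(tN_Q)^{-2\beta/d}\}.$$
The integral in (7) then equals $E[\nabla u(Y)\cdot V]+O(\rho(t)/\sigma)$.

The vector $V$ does not depend on $u$. Repeating the calculation with $e^{y_\theta}$ in place of $u(y)$, for which $v$ is constant, gives $m_\theta=E_\theta V_\theta+O(\rho(t))$. Substituting this in (7) and using (6),
$$|v'(t)|\le C\max_\theta(\mathrm{var}_\theta V_\theta)^{1/2}+C\rho(t)/\sigma .\tag{10}$$

*Step 4: the variance.* Fix $Q$ and $0\le j\le J$, and put $\kappa=2^{jd}/(tN_Q)\le1$. Let $k$ lie on the segment from $k_{j-1}$ to $k_j$. Under $E_\theta$, the variable $W(k)/\sqrt t$ is normal with mean $z_\theta(k)$ and variance at most $C\kappa$. By (9), $z_\theta(k)^2\le Ca_Q^2\le C/N_Q\le C\kappa$. Therefore $E_\theta Z(k)^2\le C\kappa^2$.

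It follows that the integral of $U_{j,\theta}\lambda$ over one subcube of generation $j$ has $L^2$ norm at most
$$C\cdot N_Q2^{-jd}\cdot a_Q2^{-j\beta}\cdot\kappa=Ca_Q2^{-j\beta}/t .$$
This integral depends only on the restriction of $W$ to the parent subcube, or to $Q$ if $j=0$. Restrictions to disjoint sets remain independent under $E_\theta$. So $\int_QU_{j,\theta}\lambda$ has standard deviation at most $Ca_Q2^{-j(\beta-d/2)}/t$. Sum over $j$, using $\beta>d/2$, and then use independence between the cubes $Q$:
$$\mathrm{var}_\theta V_\theta\le Ct^{-2}\sum_{Q:\,tN_Q\ge1}a_Q^2 .$$
Since $\int_0^1dt/(t\log^2(e/t))=1$, the Cauchy–Schwarz inequality gives
$$\Big(\int_0^1\max_\theta(\mathrm{var}_\theta V_\theta)^{1/2}dt\Big)^2\le C\sum_{Q:\,N_Q\ge1}a_Q^2\int_{1/N_Q}^1\frac{\log^2(e/t)}t\,dt\le C\sigma^2 .$$
Also $\int_0^1\rho(t)\,dt\le C\sum a_Q^2\min(1,N_Q)\le C\sigma^2$, again because $\beta>d/2$. Now (10) gives $|v(1)-v(0)|\le C\sigma$, and (5) completes the proof. □

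## 4 Asymptotic Theory

Lemma 2 shows that half of the data determine $\log f$ accurately up to, and slightly beyond, the edge of the sample. Theorem 1 combines this with Lemma 1 to give the upper bound. Theorem 2 gives the lower bound, and Theorem 3 states the resulting threshold.

Let $\mathcal F$ be regular and $n$ large. Put
$$\ell=\log n,\qquad w=\log\ell,\qquad R=\ell^{1/\alpha},\qquad\varepsilon=\ell^{\tau/\alpha-\beta},$$
and let $r$ be the power of two in $(R/(2\ell),R/\ell]$. With $\gamma=\beta-\tau/\alpha-(d-1)/2$ we have
$$rR^{\alpha-1}\asymp1,\qquad r^\beta R^{\tau-\beta}\asymp\varepsilon,\qquad\varepsilon^2\ell^{d-1}=\ell^{-2\gamma}.\tag{11}$$
Until the end of the proof of Theorem 1 we assume $\beta>d/2$ and $\gamma>0$. In particular $\varepsilon$ is a negative power of $\ell$.

By (4) there is a cube centred at the origin, of side $\asymp R$ and tiled by dyadic cubes of side $r$, outside which every $f\in\mathcal F$ has mass at most $n^{-2}$. There is also $c_0>0$ such that $nf/2\ge n^{2/3}$ on $\{|x|\le3c_0R\}$ for all $f\in\mathcal F$.

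The tiles that do not meet $\{|x|\le c_0R\}$ are called *outer cells*. The other tiles are divided into *inner cells* of side $\min(1,r)$. Cells are taken to be closed. There are at most $C\ell^d$ outer cells and at most $\ell^C$ cells in all. By (2), every $f\in\mathcal F$ varies by a bounded factor on each cell.

Put $\varepsilon_K=\varepsilon$ for an outer cell $K$, and $\varepsilon_K=\ell^{C_1}$ for an inner cell, with $C_1$ a large constant. By (1) and (11), on each subcube of $K$ of generation $j$, any log ratio of members of $\mathcal F$ is within $C\varepsilon_K2^{-j\beta}$ of its Taylor polynomial of degree $p$.

Given $f_*\in\mathcal F$, define
$$\lambda=nf_*/2,\qquad N_K=\int_K\lambda,\qquad I_K=N_K\varepsilon_K^2 .$$
Let $j_K$ be the least $j\ge0$ with $I_K\le2^{j(2\beta+d)}$. This is the generation at which bias and variance balance. Put
$$e_K=\varepsilon_K2^{-j_K\beta},\qquad L_K=\log(1/e_K),\qquad a_K=C_2\,e_KL_K^{\beta+1/2}.$$
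For outer cells $e_K\le\varepsilon$. For inner cells $\sqrt n\le N_K\le n$, so $e_K\le n^{-c}$. In both cases $a_K\to0$ uniformly, and
$$w+j_K\le CL_K,\qquad N_Ke_K^2\le2^{j_Kd},\qquad N_Ke_K^2\asymp2^{j_Kd}\ \text{ if }I_K\ge1.\tag{12}$$

Let $D$ be the union of the cells with $N_K\ge\ell^{-d-2\gamma}$. We say that $f$ is *close* to $f_*$ if $|\log(f/f_*)|\le a_K$ on every cell $K$ of $D$.

**Lemma 2** *Let $C_2$ be a sufficiently large constant and $\mathcal F_0$ any finite subset of $\mathcal F$. In each of $\mathcal P_{n/2}$ and $\mathcal G_{n/2}$ there is an estimate $f_*$ with values in $\mathcal F_0$ such that, under every $f\in\mathcal F_0$, $f$ is close to $f_*$ with probability at least $1-\ell^{-\gamma}$. Whenever $f\in\mathcal F$ is close to $f_*$,*
$$n\int_{D^c}f\le C\ell^{-2\gamma},\qquad\int(\sqrt f-\sqrt{f_*})^2\le\ell^Cn^{-2\beta/(2\beta+d)}.\tag{13}$$

**Proof:** Let $S$ be a subcube of a cell. In the Poisson experiment, put $m_S(f)=(\int_Snf/2)^{1/2}$ and estimate it by the square root of the count in $S$. In the Gaussian experiment, put $m_S(f)=|S|^{-1/2}\int_S(nf/2)^{1/2}$ and estimate it by the observed integral over $S$ divided by $2|S|^{1/2}$. In both cases Chernoff's bound shows that the error exceeds $s$ with probability at most $2e^{-s^2}$.

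Say that a density passes if its discrepancy from these estimates is at most $C(w+j)^{1/2}$ on every subcube of every generation $j$ of every cell. For large $C$, a union bound shows that the true $f$ passes with probability at least $1-\ell^{-\gamma}$. Let $f_*$ be the first member of $\mathcal F_0$ that passes, or an arbitrary member if none does.

Suppose $f$ passes, and write $\phi=\log(f/f_*)$. The ratio $m_S(f)/m_S(f_*)$ lies between the extreme values of $e^{\phi/2}$ on $S$. Moreover $m_S(f_*)^2\asymp N_K2^{-jd}$. By continuity, every subcube of $K$ of generation $j$ contains a point at which
$$|e^{\phi/2}-1|\le C\big((w+j)2^{jd}/N_K\big)^{1/2}.\tag{14}$$

We pass from such points to uniform bounds as follows. By equivalence of norms, there is $i_0=i_0(d,p)$ such that a polynomial $P$ of degree at most $p$ oscillates by at most $\frac12\sup_S|P|$ on each subcube of generation $i_0$ of a cube $S$. Suppose $|P|\le h$ at some point of each of these subcubes. Then $\sup_S|P|\le2h$. Consequently $|P|\le Ck^ph$ within $k\ge1$ side lengths of $S$. We apply this to the Taylor polynomial of $\phi$ at the centre of $S$.

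If $I_K\ge1$, take for $S$ any subcube of $K$ of generation $j_K$. By (12) and (14) we may take $h=Ce_KL_K^{1/2}$. Hence $|\phi|\le a_K$ on $K$.

Now let $K$ be a cell of $D$ with $I_K<1$. Then $K$ is an outer cell lying outside $\{|x|\le3c_0R\}$, and $e_K=\varepsilon$ and $L_K\asymp w$. For $x\in K$ put $x'=(1-Cw/\ell)x$. This point lies in an outer cell $K'$, and $|x-x'|\le Cwr$. If the constant in $x'$ is large, (3) and $N_K\ge\ell^{-d-2\gamma}$ give $N_{K'}\ge\varepsilon^{-2}$. Take $S=K'$, $h=C\varepsilon w^{1/2}$ and $k=Cw$. The Taylor remainder at $x$ is at most $Cw^\beta\varepsilon$. Therefore $|\phi(x)|\le C\varepsilon w^{\beta+1/2}\le a_K$. This proves that $f$ is close to $f_*$.

It remains to prove (13). Let $x\notin D$ belong to a cell, and move from $x$ towards the origin until the first point $y$ of $D$. This point also belongs to a cell with $N_K<\ell^{-d-2\gamma}$, which is necessarily an outer cell. So $nr^df_*(y)\le C\ell^{-d-2\gamma}$. By (3) and closeness, $f(x)\le e^Lf(y)\le Cf_*(y)$. Summing over the outer cells gives the first bound, which applies also to $f_*$. Finally, by (12),
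$$n\int_D(\sqrt f-\sqrt{f_*})^2\le C\sum_KN_Ka_K^2\le\ell^C\max_K2^{j_Kd}\le\ell^Cn^{d/(2\beta+d)}.$$
Together with the first bound, this gives the second. □

**Theorem 1** *Let $\mathcal F$ be regular, with $\beta>d/2$ and $\gamma>0$. For all large $n$,*
$$\Delta(\mathcal D_n,\mathcal G_n)\le C(\log n)^{-\gamma}(\log\log n)^{2\beta+3}.$$

**Remarks:**

i) The edge of the sample need not lie in a known place. Its distance from the origin may change by a constant factor with $f$ and with the direction.

ii) The proof uses (5), so it does not exhibit the Markov kernels. We do not claim that the power of $\log\log n$ is best possible.

**Proof of Theorem 1:** By (5) it is enough to prove the bound uniformly over finite subfamilies $\mathcal F_0$. Write $\delta_n=\ell^{-\gamma}w^{2\beta+3}$.

*The local comparison.* Fix $f_*$, and restrict $\mathcal P_{n/2}$ and $\mathcal G_{n/2}$ to the members of $\mathcal F_0$ that are close to $f_*$. By (13), discarding the observations outside $D$ changes either experiment by at most $C\ell^{-\gamma}$.

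Divide each cell $K$ of $D$ into subcubes $Q$, using the first generation, not earlier than $j_K$, for which all $N_Qa_K^2\le1$. By (12) there are at most $C2^{j_Kd}L_K^{2\beta+1}$ of these, and $\log(e+N_Q)\le CL_K$. Lemma 1 applies to the functions $\log(f/f_*)$ with $a_Q=a_K$. The contribution of $K$ to $\sigma^2$ is at most
$$C\varepsilon_K^2\,2^{-j_K(2\beta-d)}L_K^{4\beta+5}\min(1,N_K).\tag{15}$$
Inner cells have $2^{j_K}\ge n^c$, so together they contribute at most $n^{-c}$. For outer cells $L_K\le Cw(1+j_K)$. With $\nu=(2\beta-d)/(4\beta+2d)$, the quantity (15) is then at most
$$C\varepsilon^2w^{4\beta+5}\min\{N_K,\,1,\,(\varepsilon^2N_K)^{-\nu}\}.$$

For an integer $i$, consider the union of the outer cells with $e^i\le N_K<e^{i+1}$. On this set $|x|\asymp R$, and $\log f_*$ varies by at most $C$. By (3), its intersection with any ray has diameter at most $Cr$. Its volume is therefore at most $CR^{d-1}r$, so it consists of at most $C\ell^{d-1}$ cells. Using (11),
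$$\sigma^2\le n^{-c}+C\ell^{d-1}\varepsilon^2w^{4\beta+5}\sum_{i=-\infty}^\infty\min\{e^i,1,(\varepsilon^2e^i)^{-\nu}\}\le C\ell^{-2\gamma}w^{4\beta+6}.$$
The two restricted experiments are thus within $C\delta_n$ of each other.

*Sample splitting.* Let $\mathcal E$ be either $\mathcal P_{n/2}$ or $\mathcal G_{n/2}$, and fix a decision problem on $\mathcal F_0$. The value of $\mathcal E\otimes\mathcal P_{n/2}$ is the expectation of the value of $\mathcal P_{n/2}$ with the prior replaced by the posterior from $\mathcal E$. The same holds for $\mathcal E\otimes\mathcal G_{n/2}$.

Compute $f_*$ from $\mathcal E$ as in Lemma 2. The two conditional values differ by at most $C\delta_n$ plus the posterior probability that $f$ is not close to $f_*$. That probability has mean at most $\ell^{-\gamma}$. Hence
$$\Delta(\mathcal E\otimes\mathcal P_{n/2},\ \mathcal E\otimes\mathcal G_{n/2})\le C\delta_n .$$
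By sufficiency, each of $\mathcal P_n$ and $\mathcal G_n$ is equivalent to two independent copies at size $n/2$. Exchanging one copy at a time gives $\Delta(\mathcal P_n,\mathcal G_n)\le C\delta_n$.

*Poissonization.* Let $k=\lceil\ell\sqrt n\rceil$. From $n-k$ observations we can extract a copy of $\mathcal P_{n/2}$, except with exponentially small probability. Compute $f_*$ from it, and append $2k$ draws from $f_*$ to the sample. By Lemma 2, this reproduces $\mathcal D_{n+k}$ with total variation error at most
$$C\ell^{-\gamma}+\big(2k\,\ell^Cn^{-2\beta/(2\beta+d)}\big)^{1/2}\le C\ell^{-\gamma},$$
since $2\beta/(2\beta+d)>1/2$. The values of $\mathcal D_n$ and $\mathcal P_n$ lie between those of $\mathcal D_{n-k}$ and $\mathcal D_{n+k}$, up to an error $2e^{-c\ell^2}$. So $\Delta(\mathcal D_n,\mathcal P_n)\le C\ell^{-\gamma}$, and the theorem follows. □

The lower bound rests on the fact that a ball with bounded expected count has a fixed chance of being empty. Fix nonzero, nonnegative functions $\chi_1,\chi_2\in C_c^\infty$ with disjoint supports in the open unit ball. Given a density $f_0$ and balls $B_i$ with centres $x_i$ and radius $h$, put
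$$b_i(x)=\chi_1\Big(\frac{x-x_i}h\Big)-c_i\,\chi_2\Big(\frac{x-x_i}h\Big),$$
where $c_i$ is chosen so that $\int b_if_0=0$.

**Lemma 3** *Let $B_1,\ldots,B_M$ be disjoint, with $\sup_{B_i}f_0\le C_0\inf_{B_i}f_0$ and $C_0^{-1}\le n\int_{B_i}f_0\le C_0$, where $n\ge2C_0$. Suppose a family of densities contains*
$$f_\theta=f_0\Big(1+a\sum_i\theta_ib_i\Big)$$
*for all $\theta\in\{-1,1\}^M$ and $0\le a\le a_0$. Then every Gaussian shift experiment $\mathcal H$ indexed by the family satisfies $\Delta(\mathcal D_n,\mathcal H)\ge c\min(1,a_0\sqrt M)$.*

**Proof:** Let $\eta$ be a small constant. Choose $a$ so that $t=a\sqrt M$ equals $\min(\eta,a_0\sqrt M)$. We suppose that $\Delta(\mathcal D_n,\mathcal H)<\eta t$ and derive a contradiction. The constants below do not depend on $\eta$. Write $P_\theta$ and $Q_\theta$ for the laws under $f_\theta$ in the two experiments, and $P_0$ and $Q_0$ for the laws under $f_0$.

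Let $S_i=\sum_{k\le n}b_i(X_k)$ and $A_\theta=M^{-1/2}\sum_i\theta_iS_i$. The hypotheses give $c_i\asymp1$. Under $P_0$,
$$ES_i^2\asymp1,\qquad P_0(S_i=0)\ge c,\qquad EA_\theta^4\le C.\tag{16}$$
The last bound holds because $\sqrt MA_\theta$ is a sum of independent, bounded, centred variables with total variance $O(M)$. The terms in the expansion of the product likelihood are orthogonal, so
$$dP_\theta/dP_0=1+tA_\theta+O(t^2)\quad\text{in }L^2(P_0).$$

It follows that $Q_\theta$ and $Q_0$ are within $Ct$ in total variation. For small $\eta$, their mean vectors are then within $Ct$ of each other. Hence
$$dQ_\theta/dQ_0=1+tG_\theta+O(t^2)\quad\text{in }L^2(Q_0),$$
where the $G_\theta$ are centred and jointly Gaussian under $Q_0$, with bounded variances.

Take a Markov kernel from $\mathcal D_n$ to $\mathcal H$ with error at most $\eta t$. Apply it to $X\sim P_0$, and call the output $Y'$. Couple $Y'$ with $Y\sim Q_0$ so that they differ with probability at most $\eta t\le\eta^2$. For $|F|\le1$, compare the expectations of $F$ under the parameters $\theta$ and $0$, and divide by $t$. This gives
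$$E[F(Y')A_\theta(X)]=E[F(Y)G_\theta(Y)]+O(\eta).$$
By the Cauchy–Schwarz inequality, replacing $Y'$ by $Y$ adds an error $O(\eta)$. Thus $E[A_\theta|Y]-G_\theta$ has $L^1$ norm $O(\eta)$. Its $L^4$ norm is bounded, so
$$\|E[A_\theta|Y]-G_\theta\|_2\le C\eta^{1/3}.$$

A kernel in the opposite direction gives a second coupling, in which $\|E[G_\theta|X]-A_\theta\|_2\le C\eta^{1/3}$. In particular $\|A_\theta\|_2\le\|G_\theta\|_2+C\eta^{1/3}$. Returning to the first coupling, we obtain for every $\theta$
$$E(A_\theta-G_\theta)^2=EA_\theta^2-EG_\theta^2-2E\big[G_\theta(E[A_\theta|Y]-G_\theta)\big]\le C\eta^{1/3}.$$

Average over $\theta$, and apply Bessel's inequality to the orthonormal functions $\theta\mapsto\theta_i$. With $\xi_i=\sqrt M\,2^{-M}\sum_\theta\theta_iG_\theta$, the result is
$$\frac1M\sum_iE(S_i-\xi_i)^2\le C\eta^{1/3}.$$
So $E(S_i-\xi_i)^2\le C\eta^{1/3}$ for some $i$. The variable $\xi_i$ is centred Gaussian, and by (16) its variance is at least $c$ when $\eta$ is small. Since $P_0(S_i=0)\ge c$, we get
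$$E(S_i-\xi_i)^2\ge E[\xi_i^2;S_i=0]\ge c.$$
This is a contradiction for small $\eta$. □

**Theorem 2** *Let $\mathcal F$ be regular and rich, with any $\alpha,\beta>0$ and any $\tau$. For all large $n$ and every Gaussian shift experiment $\mathcal H$ indexed by $\mathcal F$,*
$$\Delta(\mathcal D_n,\mathcal H)\ge c\min\big\{1,\ (\log n)^{-\gamma}+n^{1/2-\beta/d}\big\}.$$

**Remarks:**

i) The means in $\mathcal H$ are arbitrary. No other transformation of $f$, even a nonlocal one depending on $n$, can improve on $2\sqrt{nf}$ by a power of $\log n$.

ii) The first term comes from perturbing $f$ on a set that holds only $O((\log n)^{d-1})$ observations on average. The second is the interior obstruction that Brown and Zhang (1998) identified for $d=1$.

**Proof of Theorem 2:** Let $\mathcal F$ be rich at $f_0$. For small $a$, the function $\phi_\theta=\log(f_\theta/f_0)$ of Lemma 3 has derivatives of order $k\le p+1$ bounded by $Cah^{-k}$. If $\langle x\rangle\asymp R'$ on all the balls, it follows that
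$$\sup|\phi_\theta|\le Ca,\qquad[\phi_\theta]\le Cah^{-\beta}R'^{\,\beta-\tau}.\tag{17}$$

Choose $M\asymp\ell^{d-1}$ unit vectors at mutual distances at least $C/\ell$. On each of the corresponding rays, choose $x_i$ with $nr^df_0(x_i)=1$. By (4) and continuity these points exist, and $|x_i|\asymp R$. The balls of radius $h=r$ around them are disjoint if $C$ is large. By (2) they satisfy the hypotheses of Lemma 3. By (11) and (17) we may take $a_0=c\min(1,\varepsilon)$. This gives the lower bound $c\min(1,\ell^{-\gamma})$.

Next choose $M\asymp n$ disjoint balls of radius $n^{-1/d}$ in the unit cube, where $f_0\asymp1$. Now (17) allows $a_0=cn^{-\beta/d}$. This gives the lower bound $c\min(1,n^{1/2-\beta/d})$. □

Theorems 1 and 2 together give the main result.

**Theorem 3** *For a regular and rich family, the following are equivalent:*

*(a) $\beta>d/2$ and $\beta>(d-1)/2+\tau/\alpha$;*

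*(b) $\Delta(\mathcal D_n,\mathcal G_n)\to0$;*

*(c) $\Delta(\mathcal D_n,\mathcal H_n)\to0$ for some sequence of Gaussian shift experiments $\mathcal H_n$.*

*When they hold, for all large $n$,*
$$c(\log n)^{-\gamma}\le\Delta(\mathcal D_n,\mathcal G_n)\le C(\log n)^{-\gamma}(\log\log n)^{2\beta+3}.$$

## 5 Comparisons

We first consider the two kinds of tail in Loader's efficiency comparison. Let $\beta$ be a positive integer, and take all densities $e^g$ with $g\in C^\beta$ such that
$$|D^kg(x)|\le L\langle x\rangle^{\alpha-|k|}\quad(1\le|k|\le\beta),\qquad x\cdot\nabla g(x)\le-|x|^\alpha/L\quad(|x|\ge L).$$
Integration along segments shows that this family is regular with $\tau=\alpha$. For large $L$ it is rich at $f_0\propto\exp(-(1+|x|^2)^{\alpha/2})$. Indeed, by interpolation on balls of radius $\langle x\rangle/4$, the perturbations in Definition 1 satisfy $|D^k\phi|\le C\delta_0\langle x\rangle^{\alpha-|k|}$ for $|k|\le\beta$. Here $\gamma=\beta-(d+1)/2$, so neither the threshold nor the power of $\log n$ depends on $\alpha$.

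Polynomial tails behave differently. Suppose $f_0\asymp\langle x\rangle^{-s}$ with $s>d$, and that the family is rich at $f_0$ for some $\tau\ge0$. The value $\tau=0$ corresponds to the derivatives of $\log|x|$. Apply Lemma 3 to a single ball, with $|x_1|=n^{1/(s-d)}$ and radius $|x_1|/4$. By (17), $a_0$ can be taken constant. So density estimation stays a fixed distance from every Gaussian shift experiment, however large $\beta$ is.

Table 1 collects these conclusions and two further cases of Theorem 3.

| Tail | Size of derivatives of order $\beta$ of the log ratios | Equivalence holds exactly when |
|---|---|---|
| $\exp(-\lvert x\rvert^\alpha)$ | $\lvert x\rvert^{\tau-\beta}$, $\tau\le\alpha/2$ | $\beta>d/2$ |
| $\exp(-\lvert x\rvert^\alpha)$ | $\lvert x\rvert^{\alpha-\beta}$ | $\beta>(d+1)/2$ |
| $\exp(-\lvert x\rvert^\alpha)$ | bounded | $\beta>d/2$ and $\frac1\alpha+\frac{d-1}{2\beta}<1$ |
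| $\lvert x\rvert^{-s}$ | $\lvert x\rvert^{\tau-\beta}$, $\tau\ge0$ | never |

Table 1: Equivalence with white noise for rich families. In the first three rows the family is also assumed regular.

The third row is the usual uniform Hölder condition. For Gaussian tails and $d\ge2$ it requires $\beta>d-1$, which in high dimensions is nearly twice the interior requirement. For $\alpha\le1$ no smoothness is sufficient.

Next fix $0<a<b$, and consider the strongly log-concave densities $e^g$ with
$$aI\preceq-\nabla^2g\preceq bI,\qquad|\nabla g(0)|\le b.$$
This family is regular with $\alpha=\beta=\tau=2$. It is rich at the centred normal density with precision matrix $\frac12(a+b)I$. Since $\gamma=(3-d)/2$, it is asymptotically equivalent to white noise exactly when $d\le2$. In three dimensions the interior condition $\beta>d/2$ still holds, and equivalence fails because of the edge of the sample.

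Finally, consider all location mixtures of the standard normal density whose mixing distribution is supported in a fixed ball. The derivatives of positive order of $g(x)+|x|^2/2$ are cumulants of distributions on that ball, so those of each order are uniformly bounded. The family is therefore regular with $\alpha=2$ and $\tau=\beta$, for every positive integer $\beta$. By Theorem 1 it is asymptotically equivalent to white noise in every dimension, and the distance tends to zero faster than any negative power of $\log n$.
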